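# Minimax Counterfactual Recovery in Nonlinear Panel Models with Covariates and Weak Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately untreated outcomes can be imputed in a causal panel model with $K$ nonlinear latent factors and time-varying effects of $P$ covariates. There are $N$ controls and $T$ pre-treatment periods, and the factors have strength $n\le N$. The loadings and the covariate effects have Hölder smoothness $\beta$ and $\alpha$. Under the pervasiveness condition of Zhou, Han and Yu, stated for centered control loadings, we show that the minimax mean squared error is of order
$$T^{-2\beta/(2\beta+K)}+n^{-1}+N^{-2\alpha/(2\alpha+P)}$$
whenever $\log N\lesssim T^{K/(2\beta+K)}$. This improves their bound by polynomial factors. We then drop the sparsity and entrywise restrictions in that condition. For $P\le2\alpha$, the minimax rate acquires exactly two more terms, $n^{-1}\sqrt{N/T}$ and $T^{-1}(NT/n)^{K/(2\beta+2K)}$. The second is the cost of not knowing the coordinates in which the loadings are smooth, and it persists when the controls are observed without noise. A single estimator attains these rates without knowing $n$.

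## 1 Introduction

A treatment effect in a panel is estimated by comparing a treated outcome with an imputed untreated one. Linear factor models support a well-developed theory of such imputation [2, 3, 19]. Much less is known when each unit responds to the factors through its own nonlinear function and covariates also enter nonparametrically.

Zhou, Han and Yu [21] analyze this model with CoDEAL, which combines a neural covariate regression with a multi-output autoencoder. They assume that the factors can be read off a linear encoder with about $n$ nonzero entries, each of size at most about $1/n$. Write $r=2\beta/(2\beta+K)$. For $\alpha=\beta$ and bottleneck width $K_1$, their Theorem 1 bounds the imputation error by
$$\Big(\frac{N+n}{n}T^{-r}+\frac nT+\frac{nK_1+N}{n^2}\Big)\log^4(NT)+N^{-2\beta/(2\beta+P)}\log^5N.\tag{1}$$
For $N\asymp T$, this is at least of order $T^{-r/2}+T^{-1/3}$, whatever $n$ is. For $N\ge T^{1+r}$, it does not tend to zero. The encoder assumption also excludes a factor whose signal is spread thinly over many units.

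We develop **Skeleton Encoder Imputation (SEI)**, which addresses both issues. Our contributions are as follows.

- **The sharp rate for concentrated encoders.** We remove the factor $N/n$ and the terms $n/T$ and $N/n^2$ from (1), and prove a matching lower bound. No logarithmic factor is lost, and $N$ may grow faster than any power of $T$.
- **The sharp rate for diffuse encoders.** We require only a Euclidean bound on the encoder. For $P\le2\alpha$ we find the minimax rate at every $(N,T,n)$. It includes a regime in which the unknown parametrization of the factors is the main source of error.
- **Weaker conditions and adaptation.** Factors and covariates need no densities, and the factor law may change after treatment. The estimator adapts to the strength and the type of the encoder.

**Related Work. (a) Nonlinear factor models.** The closest work is [21], which builds on the autoencoder theory of Shen and Xiu [15]. Feng [11] attains Stone's rate [16] by local PCA, assuming a regular latent density and a normalized distance that separates latent values. Deaner, Hsiang and Zeleneev [8] obtain nearly optimal Lipschitz rates by matching on long histories. Agarwal, Choi and Yuan [1] combine nonparametric covariate effects with low-rank components. To our knowledge, minimax rates that track the strength of nonlinear factors have not been established.

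**(b) Linear factors and technical antecedents.** Minimax theory is available for nonparametric regression on linearly loaded factors [5, 10], for weak linear factors [22], and for Gaussian linear prediction with measurement error [7]. The threshold $\sqrt{N/T}$ is familiar from spiked models [4]. We borrow selection over an empirical net from [14], the leverage argument from [12], differencing from [20], offset symmetrization from [13], and the spectral decay of smooth matrices from [18]. The exponent in our last term is that of ridge regression with eigenvalues $k^{-1-2\beta/K}$ [6]. The new steps are the entropy bounds for the encoder classes, and a lower bound showing that this exponent is unavoidable even for a known linear target loading.

## 2 Methodology

### 2.1 Problem Setup

We begin with the four-block design. The controls $j\in[N]=\{1,\dots,N\}$ are never treated. The other units are untreated in periods $1,\dots,T$ and treated in the next $T'$ periods. Fix one treated unit and label it $0$. All bounds are uniform in this choice. The untreated outcomes follow
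$$Y_{js}(0)=\phi_j(F_s)+g_s(X_j)+\varepsilon_{js},$$
where $F_s\in[-1,1]^K$ is latent, $X_j\in[0,1]^P$ is observed, and $\phi_j,g_s$ are fixed unknown functions. Using the covariates and the observed untreated outcomes, we wish to estimate
$$\mu_t=\phi_0(F_t)+g_t(X_0),\qquad t>T.$$

Let $\mathcal H_d^\beta(B)$ be the set of functions on $\mathbb R^d$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, with the highest ones Hölder of exponent $\beta-\lceil\beta\rceil+1$ and constant $B$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants $c,C,C_0,\dots$ depend only on $(\alpha,\beta,K,P,B)$.

### 2.2 Skeleton Encoder Imputation

#### 2.2.1 SEI in Four-Block Design

**Adjusting for Covariates.** Put $\ell=\lceil\alpha\rceil-1$ and $q=1+\binom{P+\ell}{P}$.

For the treated unit, divide $[0,1]^P$ into $J^P$ equal cubes, where $J=\lceil N^{1/(2\alpha+P)}\rceil$. Let $H$ be the orthogonal projection of $\mathbb R^{N+1}$ onto the vectors $(f(X_j))_{j=0}^N$ with $f$ piecewise polynomial of degree at most $\ell$. Set
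$$\hat g_s=\sum_{j=1}^NH_{0j}Y_{js}.$$

For the controls, put $p=\lfloor N/(2q)\rfloor$ and divide $[0,1]^P$ into $\lfloor p^{1/P}\rfloor^P$ equal cubes. Relabel the controls uniformly at random. By a fixed rule applied to the relabeled covariates, form $p$ disjoint groups of $q$ controls, each group within one cube. This is possible because grouping inside the cubes leaves at most $(q-1)p\le N/2$ controls unused.

On each group choose a unit vector that annihilates the polynomials of degree at most $\ell$, evaluated at that group's covariates. These vectors are the rows of $W\in\mathbb R^{p\times N}$. Define the contrasts $U_s=W(Y_{js})_{j\in[N]}$.

**Choosing an Encoder and a Decoder.** Take disjoint batches $I_1,I_2,I_3\subset[T]$ of size $m=\lfloor T/3\rfloor$. Let $\mathbf U\in\mathbb R^{p\times m}$ have columns $U_s$, $s\in I_1$, and put $\nu=1\vee N^{1/2-\alpha/P}$. Given a strength $n$ and an accuracy $\delta$, the rows of the encoder are taken from one of two dictionaries:
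$$\mathcal A_c=\Big\{a\in\mathbb R^p:\|a\|_1\le C_0,\ \|a\|\le \frac{C_0}{\sqrt n}\Big\},\qquad
\mathcal A_d=\Big\{\mathbf U\theta:\|\theta\|\le\frac{C_0}{n\delta\sqrt m},\ \|\mathbf U\theta\|\le \frac{C_1\delta}{\nu}\Big\}.$$
The decoders form a minimal $\delta$-net $\Psi\subset\mathcal H_K^\beta(B')$ in the supremum norm on $[-B,B]^K$. Let $\chi$ truncate each coordinate to $[-B,B]$. Here $C_0=4qB$, and the constants $B',C_1,C_2$ are specified in the appendix.

**Algorithm 1.** *Input:* $n$, $\delta$ and $\mathcal A\in\{\mathcal A_c,\mathcal A_d\}$. If $\delta>1$, $N<2q$ or $T<3$, return $0$. Otherwise:

1. Choose a maximal $C_2\delta$-separated set $\widehat{\mathcal A}\subset\mathcal A$, the *skeleton*, for the pseudometric $d(a,a')^2=m^{-1}\sum_{s\in I_2}((a-a')^\top U_s)^2$.
2. Put $R_s=Y_{0s}-\hat g_s$. Let $(\hat\psi,\hat V)$ minimize $\sum_{s\in I_2}\{R_s-\psi(\chi(VU_s))\}^2$ over $\psi\in\Psi$ and $K\times p$ matrices $V$ with rows in $\widehat{\mathcal A}$.
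3. Return $\widehat Y_{0t}(0)=\hat g_t+\hat\psi(\chi(\hat VU_t))$.

The dictionaries have many parameters, but their outputs occupy a small set. The skeleton merges encoders that differ only through noise, so we pay for the entropy of the outputs and not for the number of parameters.

#### 2.2.2 SEI in Staggered Adoption Design

Suppose adoption dates are nonrandom. To impute cell $(i,t)$, use the pre-treatment periods of unit $i$, and take as controls the units still untreated at $t$. This is the four-block reduction of [19]. Theorem 1 then applies with the values of $N$, $T$ and $n$ for that subpanel.

### 2.3 Theoretical Properties

Call a variable $y$ *$B$-sub-Gaussian* if $\mathbb Ee^{uy}\le e^{B^2u^2/2}$ for all real $u$.

**Assumption 1.** The covariates are i.i.d. The factors $F_1,\dots,F_T$ are i.i.d. with law $\pi$. Each later $F_t$ is independent of them and has law at most $B\pi$. The errors are independent and $B$-sub-Gaussian. The arrays of covariates, factors and errors are mutually independent.

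**Assumption 2.** All $\phi_j\in\mathcal H_K^\beta(B)$ and all $g_s\in\mathcal H_P^\alpha(B)$, where $\beta\ge1$ and $\alpha>0$.

Write $\bar\phi=N^{-1}\sum_{j\in[N]}\phi_j$, $\phi_j^\circ=\phi_j-\bar\phi$ and $\boldsymbol\phi^\circ=(\phi_j^\circ)_{j\in[N]}$.

**Assumption 3 (Strength $n$).** There are a matrix $M\in\mathbb R^{K\times N}$ with rows $M_k^\top$ and a map $\rho:\mathbb R^K\to\mathbb R^K$ with coordinates in $\mathcal H_K^\beta(B)$ such that, for $z=M\boldsymbol\phi^\circ$ and all $x$ in the support of $\pi$,
$$\max_k\|M_k\|\le B/\sqrt n,\qquad\|z(x)\|_\infty\le B,\qquad\|\rho(z(x))-x\|^2\le B/n.$$

For $n\in[N]$, let $\mathcal P_d(n)$ be the class of models satisfying Assumptions 1–3. It allows *diffuse* encoders. The *concentrated* subclass $\mathcal P_c(n)$ also requires $\max_k\|M_k\|_1\le B$. The conditions $\|M\|_0\asymp n$ and $\max_{k,j}|M_{kj}|\lesssim1/n$ of [21] imply both norm bounds. Their proof also uses i.i.d. periods and Lipschitz loadings.

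**Remark 1 (Centered control loadings).** Assumption 3 refers to the controls and centers their loadings. Neither restriction is explicit in [21], and neither can be dropped for imputation from untreated outcomes. If all control loadings vanish, the controls say nothing about $F_t$. For centering, take $K=1$, $\phi_0=0$ and $\phi_j(x)=x$ for every control, with $F_t=\pm1$ and $g_t\equiv\pm1$. The controls reveal only $F_t+g_t$, which does not determine $\mu_t=g_t$.

Define
$$\gamma_0=T^{-\frac{2\beta}{2\beta+K}}+\frac1n+N^{-\frac{2\alpha}{2\alpha+P}},\qquad
\gamma_d=\gamma_0+\frac1n\sqrt{\frac NT}+\frac1T\Big(\frac{NT}n\Big)^{\frac K{2\beta+2K}},$$
$$\gamma_c^+=\gamma_0+\frac{\log N}T,\qquad
\gamma_d^+=\gamma_0+\frac\nu n\Big(\nu+\sqrt{\frac NT}\Big)+\frac1T\Big(\frac{NT}n\Big)^{\frac K{2\beta+2K}}.$$
Expectations are over all randomness, including the covariates.

**Theorem 1 (Upper bounds).** For $*\in\{c,d\}$, run Algorithm 1 with $\mathcal A_*$ and $\delta^2=\gamma_*^+$. For all $N$, $T$, $n\in[N]$ and every $t>T$,
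$$\sup_{\mathcal P_*(n)}\mathbb E\big(\widehat Y_{0t}(0)-\mu_t\big)^2\le C(1\wedge\gamma_*^+).$$

Let $\mathfrak R(\mathcal P)=\inf\sup_{\mathcal P}\frac1{T'}\sum_{t>T}\mathbb E(\hat\mu_t-\mu_t)^2$. The infimum is over all estimators based on the covariates and the observed untreated outcomes.

**Theorem 2 (Lower bounds).** Let $B\ge B_0(\alpha,\beta,K,P)$, $N\ge8K$ and $T'\le BT$. For every $n\in[N]$,
$$\mathfrak R(\mathcal P_c(n))\ge c(1\wedge\gamma_0),\qquad\mathfrak R(\mathcal P_d(n))\ge c(1\wedge\gamma_d).$$
Consequently,
$$\mathfrak R(\mathcal P_c(n))\asymp1\wedge\gamma_0\ \text{ if }\log N\lesssim T^{\frac K{2\beta+K}},\qquad
\mathfrak R(\mathcal P_d(n))\asymp1\wedge\gamma_d\ \text{ if }P\le2\alpha.$$

The terms of $\gamma_0$ are the costs of learning the treated unit's loading, the current factor, and the current covariate effect. Each term of $\gamma_c^+$ is dominated by a term of (1). When $n\asymp N\asymp T$, the factor-related error is $T^{-r}$, whereas (1) gives at best $T^{-r/2}+T^{-1/3}$. The models that prove the first lower bound satisfy the sparsity, entrywise, mean-zero and density conditions of [21].

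The two extra terms of $\gamma_d$ have different origins. The first is the cost of finding a weak direction in $N$-dimensional noise. The second is the cost of choosing a parametrization. Many encoders can yield coordinates in which all control loadings are smooth, and only the treated unit's history can tell which coordinates suit its loading. This lower bound holds even if the controls are noiseless and $\phi_0(x)=x_1$ is known.

**Remark 2 (A new regime).** Let $P\le2\alpha$, $K=\beta=2$, $N=T^3$ and $n=T^2$. The minimax rate is $T^{-2/3}$ for concentrated encoders. For diffuse encoders of the same strength it is $T^{-1/2}$, entirely because of the parametrization term. More generally, let $N,T\to\infty$ under the conditions of Theorem 2, with $P\le2\alpha$. Then uniformly consistent imputation over $\mathcal P_d(n)$ is possible if and only if
$$n\gg1+\sqrt{N/T}+NT^{-1-2\beta/K}.$$

**Corollary 1 (Adaptation).** There is an estimator, depending on neither $n$ nor $*$, that satisfies both bounds of Theorem 1 for every $n\in[N]$.

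**Remark 3 (Treatment effects).** Suppose $Y_{0t}=Y_{0t}(0)+\tau_t$ for $t>T$, with arbitrary $\tau_t$. By Theorem 1 and Jensen's inequality, the average of $Y_{0t}-\widehat Y_{0t}(0)$ estimates the average of $\tau_t$ with mean squared error at most $C(1/T'+\gamma_*^+)$.

## 3 Discussion of Limitations and Extensions

SEI searches over exponentially large nets. It establishes what is statistically possible, and we make no claim of efficient computation or of the same rates for CoDEAL itself.

For diffuse encoders with $P>2\alpha$, our bounds match only when $\nu(\nu+\sqrt{N/T})/n\lesssim\gamma_d$ or $\gamma_d\gtrsim1$. The remaining cases are open. The lower bounds use discrete factor laws, and the diffuse rate may improve under a density assumption. We also do not exploit the optional low-order interaction structure for $g_s$ in the appendix of [21]. Serially dependent pre-treatment factors and outcome-dependent adoption are left for future work.

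## Appendix A Proofs of the Main Theorems

### A.1 Preliminary

Write $\|f\|_\pi^2=\int f^2\,d\pi$ and $\|f\|_I^2=m^{-1}\sum_{s\in I}f(F_s)^2$. Let $s_k(\cdot)$ denote the $k$th singular value, taken to be zero beyond the rank. An *$(\epsilon,\Lambda)$-net* of a function class on $2m$ points is a set of at most $e^\Lambda$ vectors such that every evaluation vector lies within distance $\epsilon\sqrt{2m}$ of one of them. All choices in Algorithm 1 are made measurably. For example, the skeleton can be built greedily from a countable dense subset.

We use four standard facts.

**(F1)** A function in $\mathcal H_d^\beta(B)$ is within $Ch^\beta$ of a polynomial of degree $\lceil\beta\rceil-1$ on every cube of side $h$. If $\beta\ge1$, it is $C$-Lipschitz, and the chain rule gives a constant $B'$ with $\phi_0^\circ\circ\rho\in\mathcal H_K^\beta(B')$. For $\epsilon\le1$, a fixed Hölder ball has a supremum-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-d/\beta}$ on a fixed cube [17, Theorem 2.7.1].

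**(F2)** For a uniform permutation $\Pi$ of $[N]$ and the transpositions $\tau_{jj'}$,
$$\operatorname{Var}f(\Pi)\le\frac1{2N}\sum_{j<j'}\mathbb E\{f(\tau_{jj'}\Pi)-f(\Pi)\}^2.$$
This is the spectral gap of random transpositions [9].

**(F3)** We have $s_k(A+A')\le s_k(A)+\|A'\|$ and $s_{2k-1}(AA')\le s_k(A)s_k(A')$.

**(F4)** A combination of independent $B$-sub-Gaussian variables with a unit coefficient vector is $B$-sub-Gaussian. Any $B$-sub-Gaussian $y$ satisfies $\mathbb Ey^2\le B^2$ and $\mathbb Ee^{y^2/(4B^2)}\le\sqrt2$. If $\mathbf e\in\mathbb R^{p\times m}$ has independent $B$-sub-Gaussian entries and $Q$ is a fixed orthogonal projection of rank $k$, then $\|Q\mathbf e\|\le C(\sqrt k+\sqrt m)$ with probability at least $1-e^{-m}$. The last claim follows by a union bound over $1/4$-nets of the two unit spheres.

When Algorithm 1 returns $0$, we have $\delta\ge c$ and $|\mu_t|\le2B$, so Theorem 1 is immediate. We exclude this case from now on. Put
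$$\kappa=1+2\beta/K,\qquad D=\lceil T\delta^2\rceil,\qquad\lambda=mn\delta^2.$$
For both dictionaries, $\delta^{-K/\beta}\le D\le2T\delta^2$, $\ 1/n\le\delta^2$ and $e^{-m}\le C\delta^2$. For $\mathcal A_d$, the definition of $\gamma_d^+$ also gives
$$n\delta^2\ge\nu\big(\nu+\sqrt{N/T}\big),\qquad N\le n\delta^2D^\kappa.\tag{2}$$
The second inequality follows from $(T\delta^2)^{\kappa+1}\ge NT/n$.

### A.2 Covariate Adjustment

**Lemma 1.** In every period $s$, the variable $\zeta_s=\hat g_s-g_s(X_0)-\bar\phi(F_s)$ satisfies $\mathbb E\zeta_s^2\le CN^{-2\alpha/(2\alpha+P)}$.

*Proof.* Let $\mathbf g=(g_s(X_j))_{j=0}^N$ and $y_j=\phi_j^\circ(F_s)$ for $j\in[N]$. Since $H\mathbf1=\mathbf1$,
$$\zeta_s=-((I-H)\mathbf g)_0-H_{00}\{g_s(X_0)+\bar\phi(F_s)\}+\sum_{j\ge1}H_{0j}y_j+\sum_{j\ge1}H_{0j}\varepsilon_{js}.$$
By exchangeability and (F1), the first term has second moment $\mathbb E\|(I-H)\mathbf g\|^2/(N+1)\le CJ^{-2\alpha}$.

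Next, $\sum_{j\ge0}H_{0j}^2=H_{00}$ and $\mathbb EH_{00}=\mathbb E\operatorname{rank}(H)/(N+1)\le qJ^P/N$. So the second and fourth terms have second moments at most $CJ^P/N$.

Finally, $\sum_jy_j=0$, and $H_{01},\dots,H_{0N}$ are exchangeable and independent of $F_s$. Given $F_s$, the third term therefore has second moment
$$\|y\|^2\,\mathbb E(H_{01}^2-H_{01}H_{02})\le2\|y\|^2\,\mathbb EH_{01}^2\le8B^2\,\mathbb EH_{00}.$$
The choice of $J$ completes the proof. ∎

Decompose the contrasts as
$$U_s=\varphi(F_s)+b_s+e_s,\qquad\varphi=W(\phi_j)_{j\in[N]},\quad b_s=W(g_s(X_j))_{j\in[N]},\quad e_s=W(\varepsilon_{js})_{j\in[N]}.$$
The rows of $W$ are unit vectors with disjoint supports of size at most $q$. So, given $W$ and the covariates, the coordinates of $\varphi$ lie in $\mathcal H_K^\beta(\sqrt qB)$, and the entries of the $e_s$ are independent and $B$-sub-Gaussian. By (F1),
$$\|b_s\|_\infty\le CN^{-\alpha/P},\qquad\|b_s\|\le C\nu.\tag{3}$$

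**Lemma 2.** Under Assumption 3, let $a_k^*=\frac{N-1}pWM_k$. Then $\|a_k^*\|\le C_0/\sqrt n$ and $\|a_k^*\|_1\le4q\|M_k\|_1$. Moreover, $\mathbb E\{a_k^{*\top}\varphi(x)-z_k(x)\}^2\le C/n$ for each $x$.

*Proof.* The norm bounds follow from $p\ge N/(4q)$ and the form of $W$.

Write $W=W_0\Pi$, where $\Pi$ is the random relabeling. The covariates are i.i.d., so $W_0$ and $\Pi$ are independent. Condition on $W_0$. The matrix $\mathbb EW^\top W$ is permutation invariant, annihilates $\mathbf1$ and has trace $p$. It therefore equals $\frac p{N-1}(I-\mathbf1\mathbf1^\top/N)$, which gives $\mathbb Ea_k^{*\top}\varphi(x)=z_k(x)$.

For the variance, $M_k^\top W^\top\varphi(x)$ is a sum of one term per group. The term for a group $G$ is bounded by $\sqrt qB\|(\Pi M_k)_G\|$, so its second moment is at most $q^2B^2\|M_k\|^2/N$. A transposition changes at most two terms. By (F2), the variance of the sum is at most $4q^2B^2\|M_k\|^2\le C/n$. ∎

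### A.3 Proof of Theorem 1

Let $\mathcal G$ be the $\sigma$-field generated by the covariates, $W$, and the factors and errors of $I_1$. Both dictionaries are $\mathcal G$-measurable. The next proposition is proved in Section A.6, together with Lemmas 3–5.

**Proposition 1.** Let $\mathcal A=\mathcal A_*$ and $\delta^2=\gamma_*^+\le1$. Under Assumptions 1 and 2:

(a) Every $a\in\mathcal A$ satisfies $\|a\|\le C\delta$ and $|a^\top b_s|\le C\delta$ in all periods. With probability at least $1-Ce^{-m}$,
$$\sup_{a\in\mathcal A}m^{-1}\sum_{s\in I_2}(a^\top e_s)^2\le C\delta^2.$$

(b) On $2m$ i.i.d. draws from $\pi$, independent of $\mathcal G$, the class $\{a^\top\varphi:a\in\mathcal A\}$ has a $(C\delta,CD)$-net with probability at least $1-e^{-m}$.

(c) If the model belongs to $\mathcal P_*(n)$, there are $\mathcal G$-measurable $a_1,\dots,a_K\in\mathcal A$ with $\mathbb E\|\chi(a_k^\top\varphi)-z_k\|_\pi^2\le C\delta^2$.

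**Step 1: Size of the skeleton.** Apply (b) to the factors of $I_2$ and $m$ further draws. Together with (a), this shows that, with probability at least $1-Ce^{-m}$, the dictionary is covered by $e^{CD}$ sets of $d$-diameter at most $C'\delta$. Take $C_2=2C'$. Each of these sets then contains at most one point of $\widehat{\mathcal A}$.

Let $\mathcal E$ be the event that $\log|\widehat{\mathcal A}|\le CD$ and the noise bound in (a) holds. It does not involve the errors of unit $0$, and $\mathbb P(\mathcal E^c)\le C\delta^2$. Also $\log|\Psi|\le CD$ by (F1).

**Step 2: In-sample error.** Take the $a_k$ from (c). By maximality, there are $a_k'\in\widehat{\mathcal A}$ with $d(a_k,a_k')\le C_2\delta$. Let $V'$ have these rows, and choose $\psi'\in\Psi$ within $\delta$ of $\phi_0^\circ\circ\rho$. Assumption 3 and the Lipschitz property give
$$|\psi'(\chi(V'U_s))-\phi_0^\circ(F_s)|\le C\delta+C\sum_k\Big\{|(a_k'-a_k)^\top U_s|+|a_k^\top(b_s+e_s)|+|\chi(a_k^\top\varphi(F_s))-z_k(F_s)|\Big\}.$$
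The $a_k$ are $\mathcal G$-measurable. By (a), (c) and (F4), the expected mean square of the right side over $I_2$ is at most $C\delta^2$.

Now $R_s=\phi_0^\circ(F_s)-\zeta_s+\varepsilon_{0s}$. Condition on everything except the errors of unit $0$. On $\mathcal E$, apply Lemma 3 with zero penalties. Off $\mathcal E$, use the boundedness of the decoders. With Lemma 1 and $D/m\le C\delta^2$, we obtain
$$\mathbb E\frac1m\sum_{s\in I_2}\{\hat\psi(\chi(\hat VU_s))-\phi_0^\circ(F_s)\}^2\le C\delta^2.$$

Define the bounded function $\hat f=\hat\psi\circ\chi\circ\hat V\varphi-\phi_0^\circ$. By (a), in every period,
$$|\hat\psi(\chi(\hat VU_s))-\phi_0^\circ(F_s)-\hat f(F_s)|\le C\delta+C\|\hat Ve_s\|.\tag{4}$$
The uniform noise bound on $\mathcal E$ now yields $\mathbb E\|\hat f\|_{I_2}^2\le C\delta^2$.

**Step 3: Population error.** The function $\hat f$ belongs to the bounded, $\mathcal G$-measurable class
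$$\{\psi\circ\chi\circ V\varphi-\phi_0^\circ:\ \psi\in\Psi,\ \text{rows of }V\text{ in }\mathcal A\}.$$
The decoders are Lipschitz, so this class has a $(C\delta,CD)$-net whenever the net in (b) exists. Apply Lemma 4 conditionally on $\mathcal G$ and take expectations. This gives $\mathbb E\|\hat f\|_\pi^2\le C\delta^2$.

**Step 4: Post-treatment error.** We have
$$\widehat Y_{0t}(0)-\mu_t=\zeta_t+\hat\psi(\chi(\hat VU_t))-\phi_0^\circ(F_t).$$
Assumption 1 gives $\mathbb E\hat f(F_t)^2\le B\,\mathbb E\|\hat f\|_\pi^2$. The errors of period $t$ are independent of $(W,\hat V)$, so $\mathbb E\|\hat Ve_t\|^2\le C\delta^2$ by (a) and (F4). Lemma 1 and (4) complete the proof. ∎

### A.4 Proof of Corollary 1

For each dictionary, consider the strengths $n'\in[N]$ with $\gamma_*^+(n')\le1$. For each value of $\lceil\log_2\gamma_*^+(n')\rceil$, retain the smallest such $n'$. Since $\gamma_*^+\ge1/T$, at most $C\log T$ candidates remain. If there are none, or if $N<2q$ or $T<3$, return $0$.

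Otherwise, run Algorithm 1 for each candidate $l$, obtaining $\delta_l,\hat\psi_l,\hat V_l$ and $\hat f_l$. Use the candidate $\hat l$ that minimizes
$$\frac1m\sum_{s\in I_3}\{R_s-\hat\psi_l(\chi(\hat V_lU_s))\}^2+\delta_l^2.$$
Its risk is always bounded by a constant. So suppose the model lies in $\mathcal P_*(n)$ with $\gamma=\gamma_*^+(n)\le1$.

Some retained $n'\le n$ has $\gamma_*^+(n')\le2\gamma$, and $\mathcal P_*(n)\subset\mathcal P_*(n')$. Step 4 above applies to this candidate in the periods of $I_3$. The logarithm of the number of candidates is at most $CT\gamma_0$. Lemmas 1 and 3 therefore give
$$\mathbb E\Big[\frac1m\sum_{s\in I_3}\{\hat\psi_{\hat l}(\chi(\hat V_{\hat l}U_s))-\phi_0^\circ(F_s)\}^2+\delta_{\hat l}^2\Big]\le C\gamma.$$

Inequality (4) holds for every candidate, because Proposition 1(a) does not use Assumption 3. Apply (F4) to the row space of each $\hat V_l$. With probability at least $1-Ce^{-m}\log T$, we have $m^{-1}\sum_{s\in I_3}\|\hat V_le_s\|^2\le C\delta_l^2$ for all $l$. Hence $\mathbb E\|\hat f_{\hat l}\|_{I_3}^2\le C\gamma$.

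Conditionally on the covariates, $W$ and the first two batches, apply Lemma 4 to the finite class $\{\hat f_l\}$. It gives $\mathbb E\|\hat f_{\hat l}\|_\pi^2\le C\gamma$. Step 4, together with $\mathbb E\delta_{\hat l}^2\le C\gamma$, finishes the proof. ∎

### A.5 Proof of Theorem 2

We bound the Bayes risk at each fixed $t>T$, under priors that do not depend on $t$. It suffices to obtain each term of the rate separately, truncated at one.

Throughout, the errors are standard normal, the covariates are uniform, and the factors are i.i.d. over all periods. Unspecified loadings and covariate effects are zero. Loadings are defined on $[-1,1]^K$ and extended using a fixed smooth cutoff. In every construction $\bar\phi=0$ and $z(x)=x$ on the cube, so $\rho$ can be the identity there.

Let $\iota=(1,0,\dots,0)^\top$. Let $\beth$ be a smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. A sum of disjointly supported bumps $\beth((x-x_l)/h)$ with coefficients $O(h^\beta)$ has bounded $\beta$-Hölder norm. All the constructions thus meet the assumptions once $B\ge B_0$.

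Suppose that, given some side information, $\mu_t$ takes two equally likely values at distance $\Delta$. Let $p_0,p_1$ be the corresponding densities of the data. By Cauchy–Schwarz, the conditional Bayes risk is
$$\frac{\Delta^2}2\int\frac{p_0p_1}{p_0+p_1}\ge\frac{\Delta^2}4\Big(\int\sqrt{p_0p_1}\Big)^2.\tag{5}$$
For a Gaussian mean shift $v$, the right side equals $\frac14\Delta^2e^{-\|v\|^2/4}$. By Jensen's inequality, the risk is at least $c\Delta^2$ whenever $\mathbb E\|v\|^2\le C$.

**Step 1: The three terms of $\gamma_0$.** Let $n'=\lceil n/(4K)\rceil$, so that $2Kn'\le N$. For each $k$, give $n'$ controls the loading $x_k$ and another $n'$ the loading $-x_k$. The encoder with the corresponding entries $\pm1/(2n')$ places the model in $\mathcal P_c(n)$. Below, the $\omega$'s are independent fair bits in $\{0,1\}$.

*The loading.* Put $h=1/\lceil T^{1/(2\beta+K)}\rceil$. Let $\pi$ be uniform on the centers $x_l$ of the $h^{-K}$ cubes of side $2h$ that partition $[-1,1]^K$. Set $\phi_0(x)=h^\beta\sum_l\omega_l\beth((x-x_l)/h)$. Reveal all factors, and all bits except the one at $F_t$. Then $\Delta=h^\beta$ and $\mathbb E\|v\|^2=Th^{2\beta+K}\le1$. The risk is at least $cT^{-2\beta/(2\beta+K)}$.

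*The factor.* Let $\pi$ be uniform on $\{\pm n^{-1/2}\iota\}$, and let $\phi_0(x)=x_1$. Reveal all factors except $F_t$. Then $\Delta^2=4/n$ and $\|v\|^2=8n'/n\le8$. The risk is at least $c/n$.

*The covariate effect.* Let $F_s=0$ and $h=1/\lceil N^{1/(2\alpha+P)}\rceil$. Let $x_l$ be the centers of the cubes of side $h$ that partition $[0,1]^P$. For $s>T$, set $g_s(x)=h^\alpha\sum_l\omega_{ls}\beth((x-x_l)/h)$. Reveal all bits except the one for period $t$ and the cube of $X_0$. With probability at least $2^{-P}$ over $X_0$, we have $\Delta=h^\alpha$. Also $\mathbb E(\|v\|^2\mid X_0)\le Nh^{2\alpha+P}\le1$. The risk is at least $cN^{-2\alpha/(2\alpha+P)}$.

This proves the bound for $\mathcal P_c(n)$, which is contained in $\mathcal P_d(n)$.

**Step 2: The term $n^{-1}\sqrt{N/T}$.** Assign $p'=\lfloor N/(2K)\rfloor$ pairs of controls to each coordinate $k$. The two members of pair $j$ have loadings $\pm\sqrt{n/N}\,u_jx_k$, where the $u_j$ are independent fair signs. Give $M_k$ the corresponding entries $\pm u_j\sqrt{N/n}/(2p')$. Then $z(x)=x$ and $\|M_k\|^2\le2K/n$.

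Let $\phi_0(x)=x_1$ and $F_s=\xi_s\eta\iota$, with fair signs $\xi_s$ and $\eta\le1$. Reveal $\xi_s$ for all $s\ne t$. The only informative data are the normalized differences within the pairs of coordinate one,
$$y_{js}=wu_j\xi_s+N(0,1),\qquad w=\eta\sqrt{2n/N}.$$
Put $T''=T+T'-1$ and $w'=w\sqrt{T''}$. A sufficient statistic for pair $j$ is $(S,y)=\big(T''^{-1/2}\sum_{s\ne t}\xi_sy_{js},\,y_{jt}\big)$.

Let $\mathbb Q$ be the product of the mixtures $\frac12N(w',1)+\frac12N(-w',1)$ and $\frac12N(w,1)+\frac12N(-w,1)$. The addition formula for $\cosh$ shows that, given $\xi_t=\pm1$, the density of $(S,y)$ relative to $\mathbb Q$ is $1\pm\tanh(w'S)\tanh(wy)$.

We have $\mathbb E_{\mathbb Q}\tanh^2(wy)\le1\wedge w^2(1+w^2)\le2w^2$, and likewise for $S$. Since $\sqrt{1-x}\ge1-x$ on $[0,1]$, the affinity $\int\sqrt{p_0p_1}$ for one pair is at least $1-4w^2w'^2$. The pairs are conditionally independent, so the total affinity is at least
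$$1-4p'T''w^4\ge1-8(1+B)Tn^2\eta^4/N.$$
This is at least $1/2$ for $\eta^2=c(1\wedge n^{-1}\sqrt{N/T})$. Apply (5) with $\Delta=2\eta$.

**Step 3: The parametrization term.** Fix an integer $1\le L\le N/4$, and put
$$h=\frac{L^{-1/K}}8,\qquad\eta^2=\min\Big\{\frac14,\ \frac LT,\ \frac{Nh^{2\beta}}{nL}\Big\}.$$
Choose $x_1^0,\dots,x_L^0\in[-\frac12,\frac12]^K$ such that $\|x_l^0-x_{l'}^0+\sigma\eta\iota\|_\infty\ge h$ for all $l\ne l'$ and $\sigma\in\{-1,0,1\}$. A greedy choice succeeds, because each point excludes a volume of at most $3(2h)^K$ and $3L(2h)^K<1$.

Take orthonormal vectors $u_1,\dots,u_K,v_1,\dots,v_L\in\mathbb R^N$ that are orthogonal to $\mathbf1$ and have entries bounded by $\sqrt{2/N}$. The normalized nonconstant rows of a Sylvester–Hadamard matrix of order $2^{\lfloor\log_2N\rfloor}$, padded with zeros, provide enough of them.

For fair bits $\omega_l$, put $y_l=x_l^0+\omega_l\eta\iota$ and $\beth_l(x)=\beth((x-y_l)/h)$. These bumps have disjoint supports. Let $\pi$ be uniform on $\{y_l\}$, let $\phi_0(x)=x_1$, and define the vector of control loadings by
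$$\boldsymbol\phi(x)=\sqrt n\sum_{k=1}^Kx_ku_k+\sum_{l=1}^L\big(\sqrt Nh^\beta v_l-\sqrt n\,\omega_l\eta\,u_1\big)\beth_l(x).$$
Since $\eta\sqrt{n/N}\le h^\beta$, each bump coefficient has entries $O(h^\beta)$. So Assumption 2 holds. Take
$$M_1=\frac{u_1}{\sqrt n}+\frac\eta{\sqrt Nh^\beta}\sum_l\omega_lv_l,\qquad M_k=\frac{u_k}{\sqrt n}\quad(k\ge2).$$
The bumps cancel in $M_1^\top\boldsymbol\phi$, so $z(x)=x$. Moreover $\|M_1\|^2\le1/n+L\eta^2/(Nh^{2\beta})\le2/n$. The model therefore lies in $\mathcal P_d(n)$.

The control means at the support points are
$$\boldsymbol\phi(y_l)=\sqrt n\sum_kx_{l,k}^0u_k+\sqrt Nh^\beta v_l,$$
and these do not depend on $\omega$. Write $F_s=y_{l(s)}$, where the labels $l(s)$ are uniform and independent of $\omega$. Reveal all labels, and all bits except $\omega_{l(t)}$. The controls then carry no further information, even without noise. The treated unit has mean $x_{l(s),1}^0+\omega_{l(s)}\eta$ in period $s$. So $\Delta=\eta$, and the mean shift has expected squared norm $T\eta^2/L\le1$. By (5),
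$$\mathfrak R(\mathcal P_d(n))\ge c\min\{1,\ L/T,\ (N/n)L^{-\kappa}\}.$$

Let $L^*=(NT/n)^{1/(\kappa+1)}\ge1$. The term we want is $L^*/T$. If $L^*\le N/4$, take $L=\lfloor L^*\rfloor$. Otherwise $(L^*)^{\kappa+1}\le NT\le4L^*T$. Then $L^*/T\le CT^{1/\kappa-1}=CT^{-2\beta/(2\beta+K)}$, which Step 1 already covers.

Finally, $\gamma_c^+\lesssim\gamma_0$ when $\log N\lesssim T^{K/(2\beta+K)}$, and $\gamma_d^+\le2\gamma_d$ when $P\le2\alpha$. Theorem 1 then gives the two equivalences. ∎

### A.6 Technical Lemmas

**Lemma 3.** Let $R=\vartheta+\varepsilon\in\mathbb R^m$, where $\varepsilon$ has independent $B$-sub-Gaussian entries. Fix vectors $v_1,\dots,v_L$ and penalties $w_l\ge0$. If $\hat l$ minimizes $\|R-v_l\|^2+w_l$, then
$$\mathbb E\big(\|v_{\hat l}-\vartheta\|^2+2w_{\hat l}\big)\le\min_l\big(3\|v_l-\vartheta\|^2+2w_l\big)+C\log(2L).$$

*Proof.* Fix $l$ and put $Z=\max_{l'}|\varepsilon^\top(v_{l'}-v_l)|/\|v_{l'}-v_l\|$, with $0/0=0$. By (F4) and Jensen's inequality, $\mathbb EZ^2\le4B^2\log(2L)$. Optimality of $\hat l$ gives
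$$\|v_{\hat l}-\vartheta\|^2+w_{\hat l}\le\|v_l-\vartheta\|^2+w_l+2Z\|v_{\hat l}-v_l\|.$$
The last term is at most $4Z^2+\frac12\|v_{\hat l}-\vartheta\|^2+\frac12\|v_l-\vartheta\|^2$. Rearranging proves the claim. ∎

**Lemma 4.** Let $\mathcal F$ be a separable class of functions bounded by $L$, and let $x_1,\dots,x_{2m}$ be i.i.d. with law $\pi$. Suppose $\mathcal F$ has an $(\epsilon,\Lambda)$-net on these points with probability at least $1-\eta$. Then
$$\mathbb E\sup_{f\in\mathcal F}\Big\{\|f\|_\pi^2-\frac{12}m\sum_{s\le m}f(x_s)^2\Big\}\le28\epsilon^2+\frac{4L^2\Lambda}m+L^2\eta.$$

*Proof.* By Jensen's inequality, we may replace $\|f\|_\pi^2$ by the mean square of $f$ on the last $m$ points. Swapping each pair $(x_s,x_{m+s})$ independently with probability $1/2$ preserves the joint law. Condition on the points before the swaps. If there is no net, the supremum is at most $L^2$. Otherwise fix a net and truncate its entries to $[-L,L]$.

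Let $f_0$ be the net vector nearest to $f$. On either half of the points, the mean square of $f-f_0$ is at most $2\epsilon^2$. Let $y_s,y_s'\in[0,L^2]$ be the squared entries of $f_0$ on the $s$th pair before swapping. Using $(a+b)^2\le2a^2+2b^2$ on each half, the expression for $f$ is at most $28\epsilon^2+2Z(f_0)/m$, where
$$Z(f_0)=\sum_{s\le m}\{2\sigma_s(y_s'-y_s)-(y_s+y_s')\}$$
and the $\sigma_s$ are the random signs of the swaps. Since $(y_s'-y_s)^2\le L^2(y_s+y_s')$, we have $\mathbb Ee^{Z(f_0)/(2L^2)}\le1$. Hence $\mathbb E\max_{f_0}Z(f_0)\le2L^2\Lambda$. ∎

**Lemma 5.** (i) Suppose (2) holds. For any at most $2m$ points $x_s\in[-1,1]^K$, the matrix $A$ with columns $\varphi(x_s)$ satisfies $s_k(A)^2\le C\lambda(D/k)^\kappa$ for all $k$.

(ii) If a matrix $G$ has $s_k(G)\le\epsilon(D/k)^\kappa$ for $k\le D$, then the image of the unit ball under $G$ is covered by $(3e^\kappa)^D$ balls of radius $2\epsilon$.

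*Proof.* (i) For $k$ larger than a constant, approximate every coordinate of $\varphi$ in one piecewise polynomial space of dimension at most $k/2$. By (F1), the error can be made at most $Ck^{-\beta/K}$. The Eckart–Young theorem gives
$$\frac k2s_k(A)^2\le\sum_{i>k/2}s_i(A)^2\le CNmk^{-2\beta/K}.$$
For bounded $k$, the same bound on $s_k(A)^2$ follows from the Frobenius norm. Now use $Nm\le\lambda D^\kappa$.

(ii) Discarding the singular directions beyond $D$ costs at most $\epsilon$. What remains lies in the ellipsoid in $\mathbb R^D$ with semiaxes $\epsilon(D/k)^\kappa\ge\epsilon$. The balls of radius $\epsilon/2$ around an $\epsilon$-separated subset are disjoint and lie in $3/2$ times this ellipsoid. Comparing volumes, such a subset has at most $3^D(D^D/D!)^\kappa\le(3e^\kappa)^D$ points. ∎

**Proof of Proposition 1.** Let $\mathbf e_2$ have columns $e_s$, $s\in I_2$.

*The concentrated dictionary.* (a) The two deterministic bounds follow from the definition of $\mathcal A_c$ and (3). For the noise bound, fix a unit vector $v\in\mathbb R^m$, and put $y=\mathbf e_2v$ and $h=2B\sqrt{\log N}$. Every $a\in\mathcal A_c$ satisfies
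$$a^\top y\le C_0h+C_0n^{-1/2}\|(|y|-h)_+\|.$$
Given $\mathcal G$, the coordinates of $y$ are independent and $B$-sub-Gaussian. Since $(|y_j|-h)^2\le y_j^2-h^2$ when $|y_j|\ge h$, (F4) gives
$$\mathbb E\exp\{\|(|y|-h)_+\|^2/(4B^2)\}\le(1+\sqrt2/N)^p\le e^{\sqrt2}.$$
Apply Markov's inequality and a union bound over a $1/2$-net of at most $5^m$ unit vectors $v$. With probability at least $1-Ce^{-m}$,
$$\sup_{a\in\mathcal A_c}\|\mathbf e_2^\top a\|^2\le C(\log N+m/n)\le Cm\delta^2.$$

(b) The $\ell_1$ constraint places every $a^\top\varphi$ in $\mathcal H_K^\beta(C)$. Apply (F1) and $\delta^{-K/\beta}\le D$.

(c) Take $a_k=a_k^*$ from Lemma 2. Truncation cannot increase the distance to $z_k$, because $|z_k|\le B$ on the support of $\pi$.

*The diffuse dictionary.* Write $\mathbf U=A+\mathbf b+\mathbf e$, where the three matrices have columns $\varphi(F_s)$, $b_s$ and $e_s$ for $s\in I_1$. By (2) and (3), $\|\mathbf b\|\le C\nu\sqrt m\le C\sqrt\lambda$ and $m\le\lambda$. The first constraint in $\mathcal A_d$ reads $\|\theta\|\le C_0/\sqrt{n\lambda}$.

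(a) The second constraint and (3) give the deterministic bounds. The dictionary lies in the column space of $\mathbf U$, which is $\mathcal G$-measurable and has dimension at most $m$. Applying (F4) to the projection of $\mathbf e_2$ on this space gives the noise bound.

(b) Let $A'$ have columns $\varphi(x_s)$ at the $2m$ new points, and let $Q$ project onto its column space. Given $W$ and the covariates, $Q$ is independent of $\mathbf e$. So $\|Q\mathbf e\|\le C\sqrt m$ with probability at least $1-e^{-m}$. On this event, (F3) and Lemma 5(i) give, for $k\le D$,
$$s_k(Q\mathbf U)\le C\sqrt\lambda(D/k)^{\kappa/2},\qquad s_{2k-1}(A'^\top\mathbf U)\le s_k(A')\,s_k(Q\mathbf U)\le C\lambda(D/k)^\kappa.$$
By monotonicity, $s_k(A'^\top\mathbf U)\le C\lambda(D/k)^\kappa$ for $k\le D$. The normalized evaluation vectors $(2m)^{-1/2}A'^\top\mathbf U\theta$ therefore lie in an ellipsoid whose first $D$ semiaxes are at most
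$$\frac{C\lambda(D/k)^\kappa}{\sqrt{mn\lambda}}=C\delta(D/k)^\kappa.$$
Lemma 5(ii) supplies the net.

(c) Fix $k$ and write $a^*=a_k^*$. Set
$$\tilde A=A+\mathbf b,\qquad S=\tilde A\tilde A^\top+\lambda I,\qquad\theta=\tilde A^\top S^{-1}a^*,\qquad w=\lambda S^{-1}a^*.$$
Then $\tilde A\theta=a^*-w$ and $\tilde A^\top w=\lambda\theta$. The singular value decomposition of $\tilde A$ and Lemma 2 give
$$\|\theta\|\le\frac{C_0}{2\sqrt{n\lambda}},\qquad\|\tilde A\theta\|\le\frac{C_0}{\sqrt n},\qquad\|w\|\le\frac{C_0}{\sqrt n}.$$

Put $a=\mathbf U\theta=a^*-w+\mathbf e\theta$. With probability at least $1-e^{-m}$, we have $\|\mathbf e\|\le C(\sqrt N+\sqrt m)$. On this event, (2) gives
$$\|a\|\le\frac{C_0}{\sqrt n}+\frac{C(\sqrt{N/T}+1)}{n\delta}\le\frac{C_1\delta}\nu.$$
This fixes $C_1$ and shows that $a\in\mathcal A_d$. Take $a_k=a$ on this event and $a_k=0$ otherwise. The exceptional event contributes at most $Ce^{-m}\le C\delta^2$.

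On the support of $\pi$ we have $|z_k|\le B$, and therefore
$$|\chi(a^\top\varphi)-z_k|\le|a^{*\top}\varphi-z_k|+|\theta^\top\mathbf e^\top\varphi|+2|\chi(w^\top\varphi)|.$$
We bound the three terms in expected squared $L_2(\pi)$ norm.

The first is at most $C/n$ by Lemma 2.

For the second, $\theta$ is independent of $\mathbf e$ given $W$ and the covariates. Also $\|\varphi(x)\|^2\le CN$. By (F4) and (2), this term is at most $CN/(n\lambda)\le C\delta^2$.

For the third, note that $\|A^\top w\|\le\lambda\|\theta\|+\|\mathbf b\|\|w\|\le C\sqrt{\lambda/n}$. Thus $\|\chi(w^\top\varphi)\|_{I_1}^2\le C\delta^2$. On any $2m$ points, the normalized evaluation vectors of $\{w'^\top\varphi:\|w'\|\le C_0/\sqrt n\}$ lie in an ellipsoid with semiaxes at most $C\delta(D/k)^{\kappa/2}$, by Lemma 5(i). By Lemma 5(ii), this class has a $(C\delta,CD)$-net, and so does its truncation by $\chi$. Apply Lemma 4 to the truncated class and the factors of $I_1$, conditionally on $W$ and the covariates. It gives $\mathbb E\|\chi(w^\top\varphi)\|_\pi^2\le C\delta^2$, which completes the proof. ∎
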